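# Large systems of linear equations with non-negative solutions: How much better than random can a matrix be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large systems of random linear equations acquire a non-negative solution at a critical number of variables. Landmann and Engel determined this number, and the residual norm below it, for matrices with independent Gaussian entries. We ask how far their results can be improved by choosing the matrix freely, provided that it is independent of the Gaussian inhomogeneity and that its rows have no larger relative variance than before. We prove a lower bound on the residual norm of every such matrix. It is attained when the ratio of variables to equations is at most one or equal to two. It implies that no such matrix lowers the critical number of variables by a factor of $e=2.718\ldots$ or more. Centered tight frames do lower it for all parameter values. Finally, we consider matrices whose rows have vanishing pairwise correlations and whose correlation matrix has a norm within a fixed factor of the smallest possible one. In this class the Gaussian critical number is optimal up to a factor $1+o(1)$ in the limit of a strongly fluctuating inhomogeneity.

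## I. Introduction

Concentrations, population sizes and probabilities cannot be negative. When such quantities obey linear equations, counting equations and unknowns does not decide whether a solution exists. The answer depends on the cone spanned by the coefficient vectors.

Landmann and Engel [1,2] studied $N$ equations in $\alpha N$ non-negative unknowns with independent Gaussian coefficients. Using Farkas' lemma and the replica method, they found a critical line $\alpha_c(\lambda)$ and the residual norm in the unsolvable phase. The single parameter $\lambda$ compares the relative fluctuations of the matrix with those of the inhomogeneity. For small $\lambda$ solvability is expensive:
$$\alpha_c(\lambda)\sim\frac{\sqrt{2\pi}}{\lambda}\exp\Big(\frac1{2\lambda^2}-1\Big).\tag{1}$$
It is natural to ask whether this price is due to the randomness of the matrix, or whether a carefully designed matrix with the same mean and variance has to pay it as well.

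Several rigorous results concern independent entries. They include exact absorption probabilities for Gaussian polytopes [3], the value of the associated Gaussian linear program [4], and its leading behavior at large $\alpha$ for more general entries [5]. For arbitrary matrices, the closest results known to us are the volume estimates for polytopes with few vertices [6–8]. They imply $\log\alpha\geq c/\lambda^2$ for small $\lambda$, which leaves an unbounded factor in $\alpha$ undetermined. Related extremal problems have been solved exactly for simplices [9,10].

In the present paper we reduce this factor to $e$, for all $\lambda$ and all matrices of the given relative variance. For weakly correlated rows we show that (1) is optimal including its prefactor.

The first argument combines Gaussian conditioning with a count of active variables. It is related to the Dyer–Frieze–McDiarmid bound for random linear programs [11] and to the degrees-of-freedom identity for the lasso [12]. The second argument borrows the idea of divergence-free functions from message passing [13,14] and uses Ramer's change of variables [15]. That orthogonal matrices can outperform Gaussian ones is known from linear inverse problems [16].

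Section II defines the problem and states the results. Section III contains the lemma on which the lower bounds rest. We treat the unsolvable phase in Section IV and compare with the Gaussian ensemble in Section V. Section VI constructs matrices with a larger solvable phase, and Section VII proves the sharp bound for weakly correlated rows. Section VIII gives our conclusions.

## II. Problem and notation

### A. Admissible matrices

We consider
$$\hat a^T\mathbf x=\mathbf b,\quad \mathbf x\geq\mathbf 0,\qquad r:=\min_{\mathbf x\geq \mathbf 0}\|\hat a^T\mathbf x-\mathbf b\|,$$
where $\hat a$ is an $S\times N$ matrix and $S/N\to\alpha$ as $N\to\infty$. As in [2], the $b_i$ are independent Gaussians with mean $B$ and variance $\gamma^2/N$. In the Gaussian ensemble of [2] the entries of $\hat a$ have mean $A$ and variance $\sigma^2$. All four parameters are positive, and
$$\lambda:=\frac{\sigma B}{\gamma A}.$$

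We call a sequence of matrices *admissible* if every row has a positive empirical mean, and the ratio of its empirical standard deviation to that mean is at most $\sigma/A+o(1)$, uniformly over the rows. The Gaussian ensemble is almost surely admissible. We take the matrices to be deterministic. Random matrices independent of $\mathbf b$ are covered by conditioning.

Let $\Gamma$ be the $S\times S$ matrix of empirical correlation coefficients between the rows. We call the rows *weakly correlated with constant $\Lambda$* if
$$\max_{\mu\neq\nu}|\Gamma_{\mu\nu}|\to0\quad(N\to\infty),\qquad\|\Gamma\|\leq\Lambda\alpha .\tag{2}$$
Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ will denote the Frobenius norm. Since $\Gamma$ has trace $S$ and rank less than $N$, one always has $\|\Gamma\|\geq S/N$. For $\alpha\geq1$ the Gaussian ensemble satisfies (2) with $\Lambda=5$.

### B. Results

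With $\varphi$ the standard Gaussian density and $Dt=\varphi(t)\,dt$, put
$$H(\kappa)=\int_\kappa^\infty\! Dt,\qquad J(\kappa)=\int_\kappa^\infty\! Dt\,(t-\kappa),\qquad I(\kappa)=\int_\kappa^\infty\! Dt\,(t-\kappa)^2,\qquad m=\frac JH .$$
We use the standard relations $J=\varphi-\kappa H$ and $I=H-\kappa J$. The function $m$ decreases from $\infty$ to $0$, while $\varphi/H=\kappa+m$ is positive and increasing. For $\kappa>0$ one has $m<1/\kappa$. As $\kappa\to\infty$, $m=\kappa^{-1}-2\kappa^{-3}+O(\kappa^{-5})$ and $I\sim2H/\kappa^2$.

We define three lines in the phase diagram. Each has the form $\alpha=1/H(\kappa)$, with $\kappa$ determined by
$$\alpha_c:\ \lambda^2=\frac{m(\kappa)}{\kappa},\qquad\quad \alpha_f:\ \lambda^2=\frac{m(\kappa)}{m(-\kappa)},\qquad\quad \alpha_*:\ \lambda=m(\kappa).\tag{3}$$
The first is the critical line of [1,2]. The result of [2] for the residual norm can be written as $r^2=\gamma^2R_G$, where
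$$R_G(\alpha,\lambda)=\eta_+^2,\qquad \eta=\max_{\kappa:\ \alpha I(\kappa)\leq1}\Big[\sqrt{1-\alpha I(\kappa)}-\kappa\lambda\Big].\tag{4}$$
We use these expressions only for comparison. None of our proofs relies on the replica method.

Finally, define $G$ by $G(J(\tau))=H(\tau)$ and $G(0)=0$. Since $G'(J(\tau))=\varphi(\tau)/H(\tau)$, this function is increasing and concave. Put
$$R_*(\alpha,\lambda)=2\lambda^2\int_\lambda^\infty\frac{du}{u^3}\,\big[1-\alpha G(u/\alpha)\big]_+ .\tag{5}$$
It is positive exactly for $\alpha<\alpha_*(\lambda)$.

**Theorem 1.** *For every admissible sequence and every $\zeta>0$,*
$$r^2\geq\gamma^2R_*(\alpha,\lambda)-\zeta$$
*with probability tending to one. In particular, the system is typically unsolvable for $\alpha<\alpha_*(\lambda)$. If $\alpha\leq1$ or $\alpha=2$, then for every $\lambda$ there is an admissible sequence with $r^2\to\gamma^2R_*$ in probability.*

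**Theorem 2.** *For all $\lambda>0$ one has $\alpha_*(\lambda)>\alpha_c(\lambda)/e$, and $\alpha_c/\alpha_*\to e$ as $\lambda\to0$. For $\alpha\geq1$ one also has $R_*(\alpha,\lambda)\geq R_G(e\alpha,\lambda)$.*

**Theorem 3.** *For all $\lambda>0$ one has $\alpha_f(\lambda)<\alpha_c(\lambda)$. For every $\alpha>\alpha_f(\lambda)$ there is an admissible sequence, weakly correlated with constant $2$, for which the system is solvable with probability tending to one.*

**Theorem 4.** *For all $\Lambda\geq2$ and $\zeta>0$ there is $\lambda_0>0$ with the following property. If $\lambda<\lambda_0$ and $\alpha<(1-\zeta)\alpha_c(\lambda)$, then the probability of solvability tends to zero for every admissible sequence that is weakly correlated with constant $\Lambda$.*

For example, at $\lambda=\sqrt{2/\pi}$ the smallest $\alpha$ that allows a vanishing residual is exactly $2$, whereas the Gaussian ensemble needs $\alpha_c\approx5.2$.

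### C. Geometric form

Let $n=N-1$, and identify the hyperplane orthogonal to $\mathbf 1=(1,\dots,1)$ with $\mathbb R^n$. Multiplying a row by a positive number does not change $r$. We may therefore write
$$\mathbf a_\mu=A\mathbf 1+\sigma\sqrt N\,\mathbf v_\mu,\qquad \mathbf b=\Big(B+\frac{\gamma g_0}N\Big)\mathbf 1+\frac{\gamma}{\sqrt N}\,\mathbf g .$$
Here $\|\mathbf v_\mu\|\leq1+o(1)$, and $(g_0,\mathbf g)$ is standard Gaussian in $\mathbb R\times\mathbb R^n$. Let $V$ have rows $\mathbf v_\mu$. Measuring $\mathbf x$ in units of $\gamma/(\sigma N)$ gives
$$\frac{Nr^2}{\gamma^2}=\min_{\mathbf x\geq\mathbf 0}\Big\{\|\mathbf g-V^T\mathbf x\|^2+\Big[\frac A\sigma\Big(\sum_\mu x_\mu-\lambda N\Big)-g_0\Big]^2\Big\}.\tag{6}$$

If $r\leq\gamma$, the minimizer obeys $\sum_\mu x_\mu\leq\lambda N+(\sigma/A)(g_0+\sqrt N)$. Hence, for a suitable deterministic $\lambda'=\lambda+o(1)$ and with probability tending to one,
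$$\frac r\gamma\geq\min\Big(1,\frac{d(\mathbf g)}{\sqrt N}\Big),\qquad d(\mathbf g):=\min\Big\{\|\mathbf g-V^T\mathbf x\|:\ \mathbf x\geq\mathbf 0,\ \sum_\mu x_\mu\leq\lambda'n\Big\}.\tag{7}$$

Lengthening a vector $\mathbf v_\mu$ can only decrease $d$, and a factor $1+o(1)$ can be absorbed in $\lambda'$. For the lower bounds we therefore assume $\|\mathbf v_\mu\|=1$, so that $\Gamma=VV^T$. The function $d$ is $1$-Lipschitz, so its variance is at most one by the Gaussian Poincaré inequality.

Brackets $\langle\dots\rangle$ denote Gaussian averages. We write $t_\mu=\mathbf v_\mu\cdot\mathbf g$ and $\partial_\mu=\mathbf v_\mu\cdot\nabla$.

## III. Response of the solution

Let $f$ be a differentiable, strictly convex function on $[0,\infty)$ with $f(0)=0$ and $f'(0)>0$. Define
$$\mathbf x(\mathbf g)=\arg\min_{\mathbf x\geq\mathbf 0}\Big\{\frac12\|\mathbf g-V^T\mathbf x\|^2+\sum_\mu f(x_\mu)\Big\},\qquad\mathbf y=\mathbf g-V^T\mathbf x.\tag{8}$$
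Optimality means $\mathbf v_\mu\cdot\mathbf y\leq f'(x_\mu)$, with equality if $x_\mu>0$. The changes caused by a shift $\Delta\mathbf g$ therefore satisfy
$$\Delta x_\nu\,(\mathbf v_\nu\cdot\Delta\mathbf y)\geq\Delta x_\nu\,\Delta f'(x_\nu)\geq0,\qquad \Delta\mathbf g\cdot\Delta\mathbf y=\|\Delta\mathbf y\|^2+\sum_\nu\Delta x_\nu\,(\mathbf v_\nu\cdot\Delta\mathbf y).\tag{9}$$
In particular, $\mathbf y$ and $V^T\mathbf x$ are $1$-Lipschitz functions of $\mathbf g$.

**Lemma 1.** *If $\Delta\mathbf g=a\mathbf v_\mu$ with $a>0$, then $0\leq\Delta x_\mu\leq a$. Consequently,*
$$\langle\mathbf g\cdot V^T\mathbf x\rangle=\sum_\mu\langle x_\mu t_\mu\rangle\leq S\,G\Big(\frac1S\sum_\mu\langle x_\mu\rangle\Big).\tag{10}$$

*Proof.* By (9), $(a-\Delta x_\mu)(\mathbf v_\mu\cdot\Delta\mathbf y)\geq0$. If $\Delta x_\mu\neq0$, strict convexity shows that $\mathbf v_\mu\cdot\Delta\mathbf y$ is non-zero and has the same sign as $\Delta x_\mu$. This excludes both $\Delta x_\mu<0$ and $\Delta x_\mu>a$.

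Now fix the component of $\mathbf g$ orthogonal to $\mathbf v_\mu$. Then $x_\mu=u(t_\mu)$ with $u\geq0$ and $0\leq u'\leq1$. Unless $u\equiv0$, choose $\tau$ with $\int Dt\,u=J(\tau)$. The difference $u(t)-(t-\tau)_+$ is non-negative for $t\leq\tau$, is non-increasing for $t\geq\tau$, and has mean zero. It therefore changes sign at most once, from plus to minus, and its correlation with $t$ is non-positive. This gives
$$\int Dt\;t\,u(t)\leq H(\tau)=G\Big(\int Dt\;u\Big).$$
Averaging over the orthogonal component and over $\mu$, and using the concavity of $G$, yields (10). ∎

## IV. The unsolvable phase

We now prove Theorem 1. In the next two paragraphs $\alpha$ stands for $S/n$.

Let $R(\lambda)$ be the infimum of $\langle\|\mathbf g-V^T\mathbf x\|^2\rangle/n$ over all measurable $\mathbf x(\mathbf g)\geq\mathbf 0$ with $\sum_\mu\langle x_\mu\rangle\leq\lambda n$. This function is convex and non-increasing, with values in $[0,1]$. Take $f(x)=sx+\epsilon x^2$ with $s>0$ and let $\epsilon\downarrow0$. The minimizer (8) converges to the minimizer of least norm for $f(x)=sx$. Since $s\sum_\mu x_\mu\leq\|\mathbf g\|^2/2$, inequality (10) survives the limit. The vector $\mathbf y$ is now the projection of $\mathbf g$ onto $\{\mathbf y:\mathbf v_\mu\cdot\mathbf y\leq s\ \text{for all }\mu\}$, and $s\sum_\mu x_\mu=\mathbf y\cdot(\mathbf g-\mathbf y)$. Hence $\lambda_s:=\sum_\mu\langle x_\mu\rangle/n$ is continuous in $s$. It minimizes $R(\lambda)+2s\lambda$, and $R(\lambda_s)=\langle\|\mathbf y\|^2\rangle/n$. By (10),
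$$R(\lambda_s)+s\lambda_s=\frac{\langle\mathbf g\cdot\mathbf y\rangle}n\geq1-\alpha G(\lambda_s/\alpha).\tag{11}$$

Let $R$ be differentiable at $\lambda$. If $R'(\lambda)=-2s<0$, then convexity and the continuity of $\lambda_s$ give $\lambda_s=\lambda$. If $R'(\lambda)=0$, then $\lambda_s\leq\lambda$ for all $s$ and the left side of (11) is at most $R(\lambda)+2s\lambda$, so we may let $s\to0$. In both cases
$$-\frac{\lambda^3}2\frac{d}{d\lambda}\frac{R}{\lambda^2}=R-\frac\lambda2R'\geq\big[1-\alpha G(\lambda/\alpha)\big]_+.\tag{12}$$
Integration from $\lambda$ to $\infty$ gives $R\geq R_*$. Since $\langle d^2\rangle\geq nR(\lambda')$ and $d$ has variance at most one, the lower bound follows from (7).

It remains to show that the bound is attained.

*The case $\alpha=2$.* Take the vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_n$. If $\lambda=2J(\tau)$ with $\tau\geq0$, give them the coefficients $(\pm g_i-\tau)_+$. By the law of large numbers, a rescaling by $1+o(1)$ removes the second term of (6). The first term divided by $N$ then tends to
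$$R=1-2H(\tau)-2\tau J(\tau).$$
Here $dR/d\lambda=-2\tau$, so (12) holds with equality. Since $R=R_*=0$ at $\tau=0$, we get $R=R_*$. For $\lambda>2J(0)=\sqrt{2/\pi}$ we take $\tau=0$ and add a constant to all coefficients, which gives $r=0$.

*The case $\alpha\leq1$.* Take the vertices of a regular simplex, $\mathbf v_\mu\propto\mathbf e_\mu-S^{-1}\sum_{\nu\leq S}\mathbf e_\nu$, with $S=\lfloor\alpha N\rfloor$. Put $x_\mu=(t_\mu-\tau)_+$, where $\lambda=\alpha J(\tau)$. Up to negligible corrections the $t_\mu$ are independent, and the same argument gives
$$R=1-\alpha+\alpha\operatorname{Var}\min(t,\tau)=1-\alpha\,(2H-I+J^2).$$
Now $dR/d\lambda=-2(\tau+J)$, so $R-\lambda R'/2=1-\alpha H(\tau)$. Again (12) is an equality. Since $R$ is bounded, $R=R_*$. ∎

## V. Comparison with the Gaussian ensemble

**Lemma 2.** *If $\kappa>0$ and $m(\kappa')^2=m(\kappa)/\kappa$, then $H(\kappa')/H(\kappa)<e$. The ratio tends to $e$ as $\kappa\to\infty$.*

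*Proof.* Let $q=1-(\kappa+m)m$ be the variance of $t$ conditioned on $t>\kappa$. Then $m'=-q$ and $q'=-(1-q)(m^2-q)/m$. We use $u=1/m^2\in(0,\infty)$ as the independent variable. For $p=q/m^2$ we obtain
$$\frac{dp}{du}=\Phi(u,p):=\frac12\Big(1+\frac{1+p}u-\frac1p\Big),\qquad p\to1\quad(u\to\infty).$$
With $Q=u^2+7u+5$, we claim that
$$p_-:=\frac{u(u+5)}{Q}<p<\frac{u+3}{u+5}=:p_+ .\tag{13}$$
Direct calculation gives, for all $u>0$,
$$\Phi(u,p_+)-p_+'=\frac{2u+12}{u(u+3)(u+5)}-\frac2{(u+5)^2}>0,\qquad p_-'-\Phi(u,p_-)=\frac{u^3-u^2-5u+150}{2(u+5)Q^2}>0 .$$
The function $\Phi$ increases with $p$. If $p\geq p_+$ at some point, then $p-p_+$ increases strictly from there on. This is impossible, because both functions tend to $1$. The same reasoning applies to $p_--p$, which proves (13).

Let $u$ belong to $\kappa$. The value belonging to $\kappa'$ is $\kappa/m=u-\Delta$, where $\Delta=1+p(u)$. By (13), $\Delta<2-\epsilon$ with $\epsilon=2/(u+5)$. Since $-d\log H/du=(1/p-1/u)/2$, the lower bound in (13) gives
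$$2\log\frac{H(\kappa')}{H(\kappa)}=\int_{u-\Delta}^u\Big(\frac1{p(w)}-\frac1w\Big)dw\leq\int_{u-\Delta}^u\Big(1+\frac1{w+5}\Big)dw\leq2-\epsilon-\log\Big(1-\epsilon+\frac{\epsilon^2}2\Big).$$
The right side is less than $2$, because $e^{-\epsilon}<1-\epsilon+\epsilon^2/2$. As $u\to\infty$, the first integrand tends to $1$ and $\Delta$ tends to $2$. ∎

By (3), Lemma 2 is the first assertion of Theorem 2. By the concavity of $G$ it also gives
$$G\Big(eH(\kappa)\sqrt{m(\kappa)/\kappa}\Big)\leq eH(\kappa)\qquad(\kappa>0).\tag{14}$$

For the residual norm, put $\tilde\alpha=e\alpha>2$ and consider (4) at $\tilde\alpha$. The maximizer is unique and satisfies $\lambda\sqrt{1-\tilde\alpha I}=\tilde\alpha J$. Moreover $d\eta/d\lambda=-\kappa$. Wherever $\eta>0$ we therefore have
$$R_G-\frac\lambda2R_G'=\eta(\eta+\kappa\lambda)=1-\tilde\alpha H(\kappa)>0.$$
Thus $\kappa>0$ and $1-\tilde\alpha I\geq1-I/H=\kappa m$, so that $\lambda/\alpha\leq eH\sqrt{m/\kappa}$. Inequality (14) now shows
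$$R_G-\frac\lambda2R_G'\leq\big[1-\alpha G(\lambda/\alpha)\big]_+ .$$
Since $\tilde\alpha>2$, the values of $\kappa$ allowed in (4) are bounded away from zero, so $R_G$ vanishes for large $\lambda$. Integrating as in (12) gives $R_G(e\alpha,\lambda)\leq R_*(\alpha,\lambda)$. This proves Theorem 2. ∎

## VI. Enlarging the solvable phase

We turn to Theorem 3. The inequality $\alpha_f<\alpha_c$ follows from (3) and $m(-\kappa)>\kappa$.

Let $\mathcal L$ be a uniformly random $n$-dimensional subspace of $E=\{\mathbf y\in\mathbb R^S:\sum_\mu y_\mu=0\}$. We identify $\mathcal L$ with $\mathbb R^n$ and take $\mathbf v_\mu=\sqrt\alpha\,P_{\mathcal L}\mathbf e_\mu$. These vectors form a tight frame and sum to zero. By concentration of random projections, with probability tending to one they satisfy $\mathbf v_\mu\cdot\mathbf v_\nu=\delta_{\mu\nu}+o(1)$ uniformly. The matrix is then admissible and obeys (2) with $\Lambda=2$.

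Let $\alpha H(\kappa)=1$, and choose $\ell>0$ with $m(\kappa)/m(-\kappa)<\ell^2<\lambda^2$. It suffices to find $\mathbf x\geq\mathbf 0$ with $V^T\mathbf x=\mathbf g$ and $\sum_\mu x_\mu\leq\ell n$, because adding a constant to all $x_\mu$ then makes (6) vanish. Write $\mathbf g=P_{\mathcal L}\tilde{\mathbf g}$, with $\tilde{\mathbf g}$ standard Gaussian in $\mathbb R^S$. By Farkas' lemma, such an $\mathbf x$ exists if $\mathcal L$ meets the cone
$$\mathcal C=\big\{\mathbf y\in E:\ \tilde{\mathbf g}\cdot\mathbf y\geq\ell n\sqrt\alpha\,\max_\mu y_\mu\big\}$$
only at the origin.

We use Gordon's escape theorem [17] in the following form. Let $\mathbf h$ be standard Gaussian, and suppose that the average of $\max\{\mathbf h\cdot\mathbf y:\mathbf y\in\mathcal C,\|\mathbf y\|=1\}$ is at most $(1-\zeta)\sqrt k$ for a fixed $\zeta>0$. Then a uniformly random subspace of codimension $k$ meets the closed cone $\mathcal C$ only at the origin, with probability tending to one as $k\to\infty$. In our case $k\sim S(1-H)$.

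Put $s=\sqrt{1+\beta^2}$ and $\mathbf z=(\tilde{\mathbf g}+\beta\mathbf h)/s$. Split $z_\mu=\min(z_\mu,\kappa)+(z_\mu-\kappa)_+$. For $\mathbf y\in E$ the first part may be centered, and its variance is $D=1-H-\kappa J-J^2$. With probability tending to one, all $\mathbf y\in E$ therefore satisfy
$$\mathbf z\cdot\mathbf y\leq(1+o(1))\Big[\sqrt{SD}\,\|\mathbf y\|+SJ\max_\mu y_\mu\Big].$$
If $\ell>s\sqrt\alpha J$, it follows that $\mathbf h\cdot\mathbf y\leq(1+o(1))(s/\beta)\sqrt{SD}\,\|\mathbf y\|$ on $\mathcal C$. The maximum in Gordon's theorem is $1$-Lipschitz in $\mathbf h$, so for typical $\tilde{\mathbf g}$ its average obeys the same bound. The theorem applies if $s^2D<\beta^2(1-H)$, which is equivalent to $s^{-2}<J(\kappa)\,m(-\kappa)$. Both conditions on $s$ can be met, since $\ell^2>m(\kappa)/m(-\kappa)=\alpha J(\kappa)/m(-\kappa)$. Fixing a typical $\mathcal L$ for each $N$ proves Theorem 3. ∎

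## VII. The critical line for weakly correlated rows

Assume (2), and suppose that the probability of solvability stays bounded away from zero along a subsequence. Then $d=0$ with probability bounded away from zero. Since $d$ has variance at most one, $\langle d^2\rangle=O(1)$.

Define $\kappa$ by $\alpha H(\kappa)=1$. By Theorem 1, $\kappa\to\infty$ as $\lambda\to0$. We will show that for every $\zeta>0$ and all $\kappa\geq\kappa_0(\Lambda,\zeta)$,
$$\kappa\lambda\geq1-\frac{1+\zeta}{\kappa^2}.\tag{15}$$
This implies Theorem 4. Indeed, on the Gaussian line $1/\lambda=\kappa_c+(1+o(1))/\kappa_c$. For small $\lambda$, (15) therefore gives $\kappa\geq\kappa_c-2\zeta/\kappa_c$, and hence $\alpha\geq e^{-3\zeta}\alpha_c$.

The idea is to construct a dual vector whose projections on the $\mathbf v_\mu$ are Gaussian, apart from a correction that removes their upper tail.

We may assume $\kappa\lambda\leq1$. Four parameters will be fixed, in this order: $K$ large, $\epsilon$ small, $\delta$ small, $L$ large. Then $\kappa$ is taken large, and finally $n$. The letter $c$ denotes absolute constants. Constants $c'$ may depend on $\Lambda,K,\epsilon,\delta,L$, but not on $\kappa$ or $n$.

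### A. Localization

**Lemma 3.** *Every minimizer (8) satisfies $\sum_\mu\langle x_\mu(t_\mu-\kappa)\rangle\leq cn/\kappa^2$. Suppose in addition that this sum is at least $-n/\kappa^2$ and that $\sum_\mu\langle x_\mu\rangle\leq2n/\kappa$. Then for $1\leq\ell\leq\kappa^2$,*
$$\sum_\mu\big\langle x_\mu\,\mathbb 1\{\kappa x_\mu>\ell\ \text{ or }\ \kappa|t_\mu-\kappa|>\ell\}\big\rangle\leq\frac{cn}{\ell\kappa}.\tag{16}$$

*Proof.* Write $x_\mu=u(t_\mu)$ as in Lemma 1. Then
$$\int Dt\;u(t)(t-\kappa)=-\kappa\,u(-\infty)+\int da\;u'(a)H(a)\,[a+m(a)-\kappa].$$
The square bracket is at most $(a-\kappa+2/\kappa)_+$. Since $u'\leq1$, the positive part of the integrand contributes at most $I(\kappa-2/\kappa)/2\leq cH(\kappa)/\kappa^2$. This proves the first assertion.

For (16) we may take $\ell\geq16$. Put $a_0=\kappa-\ell/(4\kappa)$ and $x_\mu^-=u(\min(t_\mu,a_0))$. For $a\leq a_0$ the square bracket is at most $-\ell/(8\kappa)$. The assumed lower bound therefore gives $\sum_\mu\langle x_\mu^-\rangle\leq cn/(\ell\kappa)$.

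Moreover, $x_\mu\leq x_\mu^-+(t_\mu-a_0)_+$. On the event in (16) this implies that either $x_\mu\leq2x_\mu^-$ or $t_\mu>\kappa+\ell/(4\kappa)$. On the latter event the term $(t_\mu-a_0)_+$ contributes at most $c\,\ell e^{-\ell/4}H(\kappa)/\kappa$ to the average. Summing over $\mu$ gives (16). ∎

### B. A regular approximate solution

Put $s=\sqrt\epsilon\,\kappa$, and consider (8) with the two penalties
$$f_0(x)=sx+\frac{x^2}{n^2},\qquad f(x)=f_0(x)+\frac\epsilon\kappa\int_0^x\log\big(1+\kappa\min(u,\alpha^2)\big)\,du .$$
For either penalty write $\mathbf y=\theta\mathbf g+\mathbf w$, with $\theta$ constant and $\langle\mathbf g\cdot\mathbf w\rangle=0$. Then $\sum_\mu\langle x_\mu t_\mu\rangle=(1-\theta)n\geq0$.

Suppose that the average of the minimum in (8) is at most
$$n\,(s\lambda-s^2\lambda^2/2)+c\,\epsilon n/\kappa^2.\tag{17}$$
Dropping all but the linear part of the penalty, we get
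$$\frac n2(\theta-s\lambda)^2+\frac12\langle\|\mathbf w\|^2\rangle+s\Big[\sum_\mu\langle x_\mu\rangle-(1-\theta)\lambda n\Big]\leq\frac{c\,\epsilon n}{\kappa^2}.$$
By $\kappa\lambda\leq1$ and the first part of Lemma 3, the square bracket is at least $-cn/\kappa^3$. Hence
$$|\theta|\leq2\sqrt\epsilon,\qquad\langle\|\mathbf w\|^2\rangle\leq\frac{c\sqrt\epsilon\,n}{\kappa^2},\qquad\kappa\sum_\mu\langle x_\mu\rangle\leq(1-\theta)\kappa\lambda n+\frac{c\sqrt\epsilon\,n}{\kappa^2}.\tag{18}$$
For small $\epsilon$ the remaining hypotheses of Lemma 3 follow, and so does (16).

For $f_0$ the bound (17) holds: use $(1-s\lambda)$ times a minimizer in (7) as a competitor. The minimizer for $f_0$ therefore obeys (16). Its additional cost under $f$ is at most
$$\frac\epsilon\kappa\int_0^{\kappa\alpha^2}\frac{d\ell}{1+\ell}\sum_\mu\langle x_\mu\mathbb 1\{\kappa x_\mu>\ell\}\rangle\leq\frac{c\,\epsilon n}{\kappa^2},$$
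where we used $\log(\kappa\alpha^2)\leq c\kappa^2$. So (17) holds for $f$ as well.

From now on $\mathbf x$ is the minimizer for $f$. It satisfies (16) and (18). By (9) it is Lipschitz, and for almost every $\mathbf g$ and all unit vectors $\mathbf u$,
$$\sum_{\mu:\ x_\mu<\alpha^2}\frac{(\mathbf u\cdot\nabla x_\mu)^2}{1+\kappa x_\mu}\leq\frac1\epsilon.\tag{19}$$

Let $\chi(u)=\min(1,(2-|u|)_+)$. We split $x_\mu$ into three non-negative parts,
$$x_\mu=X_\mu+x_\mu^\circ+(x_\mu-\kappa)_+,\qquad X_\mu=x_\mu\,\chi\Big(\frac{\kappa x_\mu}K\Big)\,\chi\Big(\frac{\kappa(t_\mu-\kappa)}K\Big).$$

*The main part.* We have $X_\mu\leq2K/\kappa$, and hence $\sum_\mu\langle X_\mu^2\rangle\leq4Kn/\kappa^2$. Its gradient is
$$\nabla X_\mu=\omega_\mu\nabla x_\mu+\omega'_\mu\mathbf v_\mu,\qquad|\omega_\mu|,|\omega_\mu'|\leq3.\tag{20}$$
Both coefficients vanish unless $\kappa x_\mu\leq2K$ and $\kappa|t_\mu-\kappa|\leq2K$. By (19), $\sum_\mu\langle\|\nabla X_\mu\|^2\rangle\leq C(K,\epsilon)\,n$.

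*The second part.* By (16),
$$\sum_\mu\langle\kappa x_\mu^\circ\rangle\leq\frac{cn}K,\qquad\sum_\mu\langle\kappa x^\circ_\mu\log(1+\kappa x_\mu^\circ)\rangle\leq\int_0^{\kappa^2}\frac{cn\,d\ell}{(1+\ell)\max(K,\ell)}\leq\frac{cn\log K}K.\tag{21}$$

*The third part.* Put $\mathbf p=\sum_\mu(x_\mu-\kappa)_+\mathbf v_\mu$. We claim that
$$\langle\mathbf g\cdot\mathbf p\rangle\leq\frac{cn}{\kappa^4},\qquad\langle\|\nabla\mathbf p\|_F^2\rangle\leq\frac{c'n}{\kappa^2}.\tag{22}$$
Integration by parts and Lemma 1 bound the first average by $\sum_\mu\Pr(x_\mu>\kappa)$, to which (16) applies.

For the second average, let $P$ be the projection onto the span of those $\mathbf v_\mu$ with $x_\mu\geq\alpha^2$. Its average rank is at most $n/\alpha^2$. Almost everywhere,
$$\nabla\mathbf p=\sum_{\kappa<x_\mu<\alpha^2}\mathbf v_\mu\otimes\nabla x_\mu+P\,\nabla(V^T\mathbf x)-\sum_{x_\mu<\alpha^2}P\mathbf v_\mu\otimes\nabla x_\mu .$$
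We have $\|\nabla(V^T\mathbf x)\|\leq1$ and $\sum_\mu\|P\mathbf v_\mu\|^2\leq\Lambda\alpha\operatorname{rank}P$. Together with (19) this gives
$$\|\nabla\mathbf p\|_F^2\leq c'\kappa^2\alpha\operatorname{rank}P+c'\kappa\sum_\mu x_\mu\mathbb 1\{x_\mu>\kappa\}.$$
Averaging and using (16) proves (22).

### C. The dual vector

For a vector field $\mathbf W$ put $\mathcal D(\mathbf W)=\mathbf g\cdot\mathbf W-\operatorname{tr}\nabla\mathbf W$. Gaussian integration by parts gives
$$\langle\phi\,\mathcal D(\mathbf W)\rangle=\langle\mathbf W\cdot\nabla\phi\rangle,\qquad\langle\mathcal D(\mathbf W)\mathcal D(\mathbf W')\rangle=\langle\mathbf W\cdot\mathbf W'+\operatorname{tr}(\nabla\mathbf W\,\nabla\mathbf W')\rangle.\tag{23}$$

We first approximate $X_\mu$ by a function of the form $\mathcal D(F_\mu\mathbf v_\mu)$. Fix a smooth probability density $k_0$ supported in $[-1,1]$. The equation
$$k'(\xi)+\delta k(\xi)=k_0(\xi)-e^{-\delta L}k_0(\xi-L)$$
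has a smooth solution $k$ of compact support, because its right side integrates to zero against $e^{\delta\xi}$. Let $\mathbf h$ be an independent copy of $\mathbf g$, and put
$$\rho=\sqrt{1-\delta^2/\kappa^2},\qquad \mathbf g'=\rho\,\mathbf g+\frac\delta\kappa\,\mathbf h,\qquad \xi_\mu=\mathbf v_\mu\cdot\mathbf h.$$
Define
$$F_\mu(\mathbf g)=\frac\delta\kappa\Big\langle X_\mu(\mathbf g')\,\frac{k(\xi_\mu)}{\varphi(\xi_\mu)}\Big\rangle_{\mathbf h},\qquad Y_\mu=\mathcal D(F_\mu\mathbf v_\mu)=t_\mu F_\mu-\partial_\mu F_\mu .\tag{24}$$
These functions are smooth. They vanish outside a window $|t_\mu-\kappa|\leq c'/\kappa$, whose indicator we denote by $\mathbb 1_\mu$. Also $|F_\mu|\leq c'/\kappa^2$.

By (2), any two of the $t_\mu$ become independent as $n\to\infty$, uniformly over the pair, and $\sum_\nu\Gamma_{\mu\nu}^2\leq\Lambda\alpha$. Hence
$$\langle\mathbb 1_\mu\rangle\leq\sum_\nu\Gamma_{\mu\nu}^2\langle\mathbb 1_\mu\mathbb 1_\nu\rangle\leq\frac{c'}\alpha.\tag{25}$$

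Let $\hat X_\mu(\xi)$ be the average of $X_\mu(\mathbf g')$ given $\mathbf g$ and $\xi_\mu=\xi$. Integrating by parts in $\xi$ gives
$$Y_\mu=\int d\xi\,\Big[\frac{\delta t_\mu}\kappa k+\rho k'\Big]\hat X_\mu=\int d\xi\,\big[k_0(\xi)-e^{-\delta L}k_0(\xi-L)\big]\hat X_\mu(\xi)+O(c'\kappa^{-3})\,\mathbb 1_\mu .$$
The term with $k_0(\xi)$ differs from $X_\mu$ in mean square by at most
$$c\,\langle(X_\mu(\mathbf g')-X_\mu(\mathbf g))^2\rangle\leq c\,\frac{\delta^2}{\kappa^2}\langle\|\nabla X_\mu\|^2\rangle.$$
For the other term, note that conditioning on $\xi_\mu=\xi$ with $|\xi-L|\leq1$ multiplies the density of $\mathbf g'$ by at most $c\,e^{\delta L}$ on the support of $X_\mu$. By Jensen's inequality this term has mean square at most $c\,e^{-\delta L}\langle X_\mu^2\rangle$. Altogether,
$$\sum_\mu\langle(X_\mu-Y_\mu)^2\rangle\leq\Big[C(K,\epsilon)\delta^2+cKe^{-\delta L}+\frac{c'}{\kappa^4}\Big]\frac n{\kappa^2},\qquad -Y_\mu\leq\frac{2Ke^{-\delta L}}\kappa+\frac{c'}{\kappa^3}.\tag{26}$$
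In particular, $\sum_\mu\langle Y_\mu^2\rangle\leq cKn/\kappa^2$.

Now put $\boldsymbol\psi=\sum_\mu Y_\mu\mathbf v_\mu$ and $M=\sum_\mu F_\mu\mathbf v_\mu\mathbf v_\mu^T$. Then $\mathbf u\cdot\boldsymbol\psi=\mathcal D(M\mathbf u)$ for every fixed vector $\mathbf u$. From (2) and (25),
$$\|\langle M\rangle\|\leq c'/\kappa^2,\qquad\langle\|M\|_F^2\rangle\leq c'n/\kappa^4.$$
For $\mu\neq\nu$, (23) gives $\langle Y_\mu Y_\nu\rangle=\Gamma_{\mu\nu}\langle F_\mu F_\nu\rangle+\langle\partial_\nu F_\mu\,\partial_\mu F_\nu\rangle$. At fixed $\kappa$ we have $\sum_{\mu,\nu}\langle(\partial_\nu F_\mu)^2\rangle=O(n)$. Since the off-diagonal $\Gamma_{\mu\nu}$ tend to zero, it follows that
$$\langle\|\boldsymbol\psi\|^2\rangle\leq\sum_\mu\langle Y_\mu^2\rangle+\frac{c'n}{\kappa^4}.\tag{27}$$

We also need
$$\|\operatorname{Cov}\boldsymbol\psi\|\leq c'/\kappa^2.\tag{28}$$
Let $\mathbf u$ be a unit vector and $u_\mu=\mathbf v_\mu\cdot\mathbf u$. By (23) and the Poincaré inequality,
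$$\langle(\mathbf u\cdot\boldsymbol\psi)^2\rangle\leq\|\langle M\rangle\mathbf u\|^2+2\langle\|\nabla(M\mathbf u)\|_F^2\rangle.$$
Insert (24) and (20) in the last term, and apply Jensen's inequality to the average over $\mathbf h$. For the terms with $\omega_\mu$ use (19). For those with $\omega'_\mu$ use $\|\sum_\mu\beta_\mu\mathbf v_\mu\mathbf v_\mu^T\|_F^2\leq\sum_\mu\beta_\mu^2\sum_{\nu:\beta_\nu\neq0}\Gamma_{\mu\nu}^2$. Since $\mathbf g'$ is standard Gaussian, the result is
$$\langle\|\nabla(M\mathbf u)\|_F^2\rangle\leq\frac{c'}{\kappa^2}\sum_\mu u_\mu^2\sum_\nu\Gamma_{\mu\nu}^2\langle\mathbb 1_\mu\mathbb 1_\nu\rangle\leq\frac{c'}{\kappa^2},$$
by (25) and $\sum_\mu u_\mu^2\leq\Lambda\alpha$. This proves (28).

By (23), the vector $\boldsymbol\psi-\langle M\rangle\mathbf g$ is uncorrelated with $\mathbf g$. Let $\Sigma$ be its covariance matrix, so that $0\preceq\Sigma\preceq\operatorname{Cov}\boldsymbol\psi$. Our dual vector is
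$$\mathbf z=U\mathbf g-\boldsymbol\psi,\qquad U=(\mathrm{Id}-\Sigma)^{1/2}+\langle M\rangle .$$
Its covariance matrix is exactly the identity. By (27) and (28),
$$\langle\mathbf g\cdot\mathbf z\rangle=\operatorname{tr}(\mathrm{Id}-\Sigma)^{1/2}\geq n-\frac12\sum_\mu\langle Y_\mu^2\rangle-\frac{c'n}{\kappa^4}.\tag{29}$$
In particular, $\langle\|\mathbf z-\mathbf g\|^2\rangle\leq cKn/\kappa^2$.

### D. Gaussian fields

**Lemma 4.** *Let $T_\mu=\mathbf v_\mu\cdot\mathbf z+Y_\mu$. Then $\langle T_\mu^2\rangle\leq1+c'\alpha^{-1/2}$. For fixed $\kappa$ and every real $\beta$,*
$$\langle e^{\beta T_\mu}\rangle-e^{\beta^2\langle T_\mu^2\rangle/2}\to0\qquad(n\to\infty),$$
*uniformly in $\mu$.*

*Proof.* The first claim holds because $\mathbf v_\mu\cdot\mathbf z$ has variance one and $\langle Y_\mu^2\rangle\leq c'/\alpha$.

In the rest of this proof, constants may depend on $\kappa$. By (19) and (20) the map $\mathbf g\mapsto(X_\nu)_\nu$ has Lipschitz constant $O(1)$. By (24) the Jacobian $\nabla F$ of $(F_\nu)_\nu$ then has operator norm $O(1)$. Let $\mathbf u$ be a unit vector. Moving a second derivative onto the smooth Gaussian weight in (24) gives
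$$\|\nabla(\mathbf u\cdot\nabla F_\nu)\|^2\leq O(1)\,\big\langle(\mathbf u\cdot\nabla X_\nu(\mathbf g'))^2\big\rangle_{\mathbf h}.$$
Summing over $\nu$, we find $\|(\mathbf u\cdot\nabla)\nabla F\|_F=O(1)$.

We have $T_\mu=\mathcal D(\mathbf W)$ with
$$\mathbf W=U\mathbf v_\mu-\sum_{\nu\neq\mu}\Gamma_{\mu\nu}F_\nu\mathbf v_\nu .$$
The coefficients $\Gamma_{\mu\nu}$ tend to zero uniformly and have a bounded sum of squares. Uniformly in $\mu$, $\mathbf g$ and $\mathbf u$, therefore,
$$\|\mathbf W\|+\|\nabla\mathbf W\|_F=O(1),\qquad\|\nabla\mathbf W\|+\|(\mathbf u\cdot\nabla)\nabla\mathbf W\|_F=o(1).$$
It follows that $\varsigma=\|\mathbf W\|^2+\operatorname{tr}[(\nabla\mathbf W)^2]$ is bounded and has Lipschitz constant $o(1)$. Hence it concentrates at its mean, which is $\langle T_\mu^2\rangle$ by (23).

For large $n$ the map $\mathbf g\mapsto\mathbf g-\beta\mathbf W$ is a diffeomorphism of $\mathbb R^n$. Changing variables in the Gaussian integral gives
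$$\big\langle\det(\mathrm{Id}-\beta\nabla\mathbf W)\,\exp(\beta\,\mathbf g\cdot\mathbf W-\beta^2\|\mathbf W\|^2/2)\big\rangle=1 .$$
Expand the logarithm of the determinant to second order. The remainder is $O(\|\nabla\mathbf W\|\,\|\nabla\mathbf W\|_F^2)=o(1)$, so that $\langle\exp(\beta T_\mu-\beta^2\varsigma/2)\rangle\to1$. The same relation at $2\beta$ shows that $e^{\beta T_\mu}$ is bounded in mean square. We may therefore replace $\varsigma$ by its mean. ∎

By Lemma 4, averages of continuous functions of $T_\mu$ with at most exponential growth approach their Gaussian values. The possible excess variance is harmless, because $\kappa^2\alpha^{-1/2}\to0$. Writing $o(1)$ from now on for quantities that vanish as $\kappa\to\infty$, we obtain
$$\frac12\sum_\mu\langle(T_\mu-\kappa)_+^2\rangle\leq(1+o(1))\frac n{\kappa^2},\qquad\sum_\mu\big\langle e^{\kappa(T_\mu-\kappa)_+/2}-1\big\rangle\leq cn.\tag{30}$$

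### E. Completion of the proof

We evaluate $\langle\mathbf z\cdot V^T\mathbf x\rangle$ in two ways. First, $V^T\mathbf x=(1-\theta)\mathbf g-\mathbf w$ and $\langle\mathbf w\cdot\mathbf z\rangle=\langle\mathbf w\cdot(\mathbf z-\mathbf g)\rangle$. By (18), (29) and the Cauchy–Schwarz inequality,
$$\langle\mathbf z\cdot V^T\mathbf x\rangle\geq(1-\theta)n-\frac12\sum_\mu\langle Y_\mu^2\rangle-\big(cK\epsilon^{1/4}+o(1)\big)\frac n{\kappa^2}.$$
Second,
$$\mathbf z\cdot V^T\mathbf x=\sum_\mu(X_\mu+x_\mu^\circ)(T_\mu-Y_\mu)+\mathbf z\cdot\mathbf p.$$
By (23), $\langle(\mathbf z-\mathbf g)\cdot\mathbf p\rangle=\langle\operatorname{tr}[(U-\mathrm{Id}-M)\nabla\mathbf p]\rangle$. Since $\langle\|U-\mathrm{Id}-M\|_F^2\rangle\leq c'n/\kappa^4$, (22) gives $\langle\mathbf z\cdot\mathbf p\rangle\leq c'n/\kappa^3$.

Combining the two evaluations with the last bound in (18), we arrive at
$$(1-\theta)(1-\kappa\lambda)n\leq\sum_\mu\Big\langle(X_\mu+x^\circ_\mu)(T_\mu-\kappa-Y_\mu)+\frac{Y_\mu^2}2\Big\rangle+\big(cK\epsilon^{1/4}+o(1)\big)\frac n{\kappa^2}.$$
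Dropping the index, the expression being averaged equals
$$\Big[X(T-\kappa)-\frac{X^2}2\Big]+\frac{(X-Y)^2}2-x^\circ Y+x^\circ(T-\kappa).$$

The square bracket is at most $(T-\kappa)_+^2/2$, which is controlled by (30). The next two terms are controlled by (26) and (21). For the last term, Young's inequality $ab\leq a\log(1+a)+e^b-1$ for $a,b\geq0$ gives
$$\kappa^2x^\circ(T-\kappa)\leq2\kappa x^\circ\log(1+K\kappa x^\circ)+\frac2K\big(e^{\kappa(T-\kappa)_+/2}-1\big).$$
By (21) and (30), the right side contributes at most $cn(\log K)/K$ after averaging and summing. Altogether,
$$(1-\theta)\,\kappa^2(1-\kappa\lambda)\leq1+c\,\frac{\log K}K+cK\epsilon^{1/4}+C(K,\epsilon)\,\delta^2+cKe^{-\delta L}+o(1).$$
Since $|\theta|\leq2\sqrt\epsilon$, choosing $K,\epsilon,\delta,L$ in this order and then taking $\kappa$ large proves (15). This completes the proof of Theorem 4. ∎

## VIII. Conclusion

The critical line of Landmann and Engel describes more than the Gaussian ensemble. For every $\lambda$ it can be lowered by a better matrix, but no admissible matrix lowers it by a factor of $e$. For $\alpha\geq1$ the same factor in the number of variables controls the residual norm throughout the unsolvable phase. For $\alpha\leq1$ and for $\alpha=2$ we determined the smallest possible residual norm exactly.

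For weakly correlated rows, Theorems 3 and 4 show that the best possible critical ratio is $(1+o(1))\,\alpha_c(\lambda)$ as $\lambda\to0$. Within this class both the exponent and the prefactor in (1) are unavoidable.

Our proof of Theorem 4 uses both conditions in (2), and we do not know whether they can be dropped. For unrestricted admissible matrices we have shown that the optimal critical ratio lies between $\alpha_*(\lambda)$ and $\alpha_f(\lambda)$. Its exact value for general $\lambda$ remains open.

## References

[1] S. Landmann and A. Engel, *On non-negative solutions to large systems of random linear equations*, Physica A **552**, 122544 (2020); arXiv:1904.06977.

[2] S. Landmann and A. Engel, *Large systems of random linear equations with non-negative solutions: Characterizing the solvable and unsolvable phase*, arXiv:2002.12595.

[3] Z. Kabluchko and D. Zaporozhets, *Absorption probabilities for Gaussian polytopes, and regular spherical simplices*, arXiv:1704.04968.

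[4] M. Stojnic, *Exact objectives of random linear programs and mean widths of random polyhedrons*, arXiv:2403.03637.

[5] M. Bakhshi, J. Ostrowski, and K. Tikhomirov, *On the optimal objective value of random linear programs*, arXiv:2401.17530.

[6] I. Bárány and Z. Füredi, Proc. Amer. Math. Soc. **102**, 651 (1988).

[7] B. Carl and A. Pajor, Invent. Math. **94**, 479 (1988).

[8] E. D. Gluskin, Math. USSR-Sbornik **64**, 85 (1989).

[9] K. Böröczky Jr. and R. Schneider, *Circumscribed simplices of minimal mean width*, Beitr. Algebra Geom. **48**, 217 (2007).

[10] A. Mulgund, *Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture*, arXiv:2607.14087.

[11] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid, Math. Programming **35**, 3 (1986).

[12] H. Zou, T. Hastie, and R. Tibshirani, Ann. Statist. **35**, 2173 (2007).

[13] J. Ma and L. Ping, *Orthogonal AMP*, IEEE Access **5**, 2020 (2017).

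[14] R. Dudeja, Y. M. Lu, and S. Sen, Ann. Probab. **51**, 1616 (2023).

[15] R. Ramer, J. Funct. Anal. **15**, 166 (1974).

[16] S. Oymak and B. Hassibi, *A case for orthogonal measurements in linear inverse problems*, Proc. IEEE ISIT (2014).

[17] Y. Gordon, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **1317**, 84 (Springer, 1988).
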